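# Robust Random Graph Matching in Sparse Graphs up to the Computational Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the latent vertex correspondence between two correlated Erdős–Rényi graphs of average degree $d=n^{o(1)}$ after an adversary has edited them. For every constant correlation $\rho$ above Otter's threshold and every $d$ above a constant, we give an $O(n^3)$-time algorithm that tolerates $cn\sqrt d$ arbitrary edge edits, together with arbitrary changes to a principal minor of size $cn$. The order $n\sqrt d$ is optimal in the low-degree framework: for every $\rho<1$, an adversary with $O(n\sqrt d)$ edits defeats all polynomials of degree $n^{\log(1/\rho)/\log d}$. Exhaustive search tolerates order $nd$ edits, so robustness opens a gap of a factor $\sqrt d$ in a regime where the uncorrupted problem is easy.

The algorithm runs a bounded number of approximate message passing (AMP) steps. It then amplifies their output by two procedures whose guarantees hold simultaneously for all possible states of the algorithm.

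## 1 Introduction

This paper asks how many adversarial edits an efficient graph matching algorithm can survive when the graphs are sparse.

**Definition 1.1 (Correlated Erdős–Rényi graphs).** Let $q=d/n$ and let $\pi_*$ be a uniform permutation of $[n]$. Given $\pi_*$, the pairs $(A_{ij},B_{\pi_*(i)\pi_*(j)})$, $i<j$, are independent. Each coordinate is Bernoulli$(q)$, and both equal $1$ with probability $\rho q$.

The correlation coefficient is $\rho-O(q)$. Throughout, $\rho$ is fixed and $d=n^{o(1)}$; constant $d$ is allowed. For large $d$, efficient matching is known when $\rho>\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant. It is believed to be hard below this value.

Li [Li24] gave an efficient algorithm for dense matrices that tolerates a corrupted principal minor of size $o(n/\log^{20}n)$. That paper asks what remains possible in sparse graphs, even with only $o(n)$ edge edits at constant degree. Our model contains both kinds of corruption.

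**Definition 1.2 (Corrupted graphs).** Simple graphs $(A',B')$ form an *$(\epsilon,\kappa)$-corruption* of $(A,B)$ if each differs from its clean version only inside a set of at most $\epsilon n$ vertices and on at most $\kappa n\sqrt d$ further pairs. The adversary sees $(A,B,\pi_*)$, but not the coins of the algorithm.

**Theorem 1.3.** For every $\rho\in(\sqrt\alpha,1]$ there are constants $c,C,d_0>0$ and a randomized algorithm using $O(n^3)$ arithmetic operations with the following property. Let $d_0\le d=n^{o(1)}$ and $\epsilon,\kappa\le c$. Against every adversary producing an $(\epsilon,\kappa)$-corruption, with probability $1-o(1)$ the output $\widehat\pi$ satisfies
$$\#\{i:\widehat\pi(i)\ne\pi_*(i)\}\le C(\epsilon+d^{-1/5})\,n .$$

This gives partial recovery at large constant degree, and almost exact recovery when $d\to\infty$ and $\epsilon\to0$. The second result shows that $n\sqrt d$ is the right scale.

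**Theorem 1.4.** There is an absolute constant $\kappa_0$ such that, for every $\rho\in(0,1)$ and $d_0(\rho)\le d=n^{o(1)}$, some randomized adversary has the following properties. It leaves $A$ unchanged, and with probability $1-o(1)$ it changes at most $\kappa_0n\sqrt d$ pairs of $B$. Moreover, there is an event $\mathcal G$ of probability $1-o(1)$, independent of $\pi_*$, such that
$$\big|\mathbb E[f(A,B')\mathbf 1_{\mathcal G}\mid\pi_*(u)=v]\big|\le C(\rho)\sqrt{\mathbb E_{\mathbb Q}[f^2]}\tag{1.1}$$
for all $u,v$ and all $f$ of degree at most $D=n^{\log(1/\rho)/\log d}$ in the entries of $B'$. Here $f$ may depend arbitrarily on $A$, and $\mathbb Q$ is the product of the marginal laws of $A$ and $B'$.

So no similarity score of degree $D$ has a diverging signal-to-noise ratio. Averaging (1.1) over $v$ gives the hardness criterion that [DDL23, Definition 1.7] uses to support Otter's threshold itself. We always have $D\to\infty$, and $D$ exceeds every power of $\log n$ when $\log d=o(\log n/\log\log n)$. Like every low-degree bound, this is evidence of hardness and not a lower bound against all algorithms.

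For $\sqrt\alpha<\rho<1$ we obtain the following picture.

| Number of edge edits | Recovering most of $\pi_*$ |
|---|---|
| at most $cn\sqrt d$ | possible in time $O(n^3)$ |
| from $\kappa_0n\sqrt d$ to $cnd$ | possible (Remark 3.3), but low-degree hard (Remark 4.4) |
| $nd$ | impossible, since all edges can be deleted |

### 1.1 Related works

*Random graph matching.* Mao, Rudelson and Tikhomirov [MRT23] matched sparse graphs at constant noise by repeatedly partitioning vertices according to degree statistics. Otter's threshold was reached in [MWXY23, GMS24], and almost quadratic time above it in [CWY26]. These results have no guarantee under adversarial edits. Hardness below the threshold is studied in [DDL23, Li25]. Our initialization uses the tree-indexed polynomials of [MWXY23, GMS24], in the Gaussian form found in [GMS24]. Enlarging the feature dimension during an iteration is an idea of Ding and Li [DL22]. Our last step is a variant of witness counting in seeded matching [MX20].

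*Robust algorithms.* The closest earlier work is [Li24]. Statistical limits of matching with corrupted nodes appear in [AH23], and worst-case hardness of robust isomorphism in [OWWZ14]. Our adversary equalizes degrees, which is a known anonymization heuristic [LT08]. Hardness for other noisy problems on regular graphs is conjectured in [KY24]. Conditioning on the absence of dense subgraphs, as we do in Section 4, follows [DDL23]. Counting over all labelings of a random graph, as we do in Section 3, is in the spirit of the entropy inequalities of [BS18].

*Approximate message passing.* Stability of AMP under principal minor corruptions is due to Ivkov and Schramm [IS25]. Comparing AMP with non-backtracking messages is standard [BLM15]. We prove the sparse version that we need.

### 1.2 Notations

We identify a graph with its adjacency matrix and with its edge set. We write $N_G(i)$ for the neighborhood of $i$ and $\mathbb J$ for the all-ones matrix. "Whp" means with probability $1-o(1)$ as $n\to\infty$. Unless stated otherwise, constants depend only on $\rho$, with $d_0$ large and $c$ small. In Sections 2 and 3 we relabel so that $\pi_*=\mathsf{id}$.

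## 2 Algorithms and discussions

### 2.1 Overview of our algorithm

The algorithm maintains a set of candidate pairs that has a short description.

**Definition 2.1.** A *hint with $K$ labels* consists of maps $x,y:[n]\to[K]$ and a table $r\in\{0,1\}^{K\times K}$ that vanishes on unused labels. Its matrix is $R_{ij}=r(x_i,y_j)$. The hint

- has *strength $M$* if every row and column of $R$ has sum at most $n/M$;
- has *level $z$* if $K=\lfloor e^z\rfloor$ and it has strength $z^{12}$;
- is *valid* if $\operatorname{tr}R\ge n/2$.

To *prune to strength $M$* is to zero out all rows and columns whose sum exceeds $n/M$. The result is again a hint.

The initialization finds a valid hint of constant level; only this step uses $\rho>\sqrt\alpha$. The iteration raises the strength to $d^7$. If $d<\log^2n$, we then read labels along long walks to shrink the candidate set further. A linear assignment finishes the matching.

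### 2.2 Preprocessing

Obtain $\widehat A$ from $A'$ by deleting all edges at vertices of degree above $2d$, and $\widehat B$ from $B'$ in the same way. These graphs are used in Sections 2.5 and 2.6.

### 2.3 Initialization

The number $k_N$ of unlabeled rooted trees on $N$ vertices is $\Theta(\alpha^{-N}N^{-3/2})$ [Ott48]. Given a target level $z$, take the largest $N$ with $k_N^2\le z$ and put $k=k_N$. Let $\mathcal T_t$ be the set of rooted trees with at most $N$ vertices and height less than $t$. Let $m_S(T)$ be the number of children of the root of $T$ whose subtree is $S$.

Set $\varphi_0\equiv1$. For $t\ge1$ define $\varphi_t:\mathbb R^{\mathcal T_t}\to\mathbb R^{\mathcal T_{t+1}}$ by
$$\varphi_t(\xi)_T=\chi(\xi/L)\prod_{S\in\mathcal T_t}H_{m_S(T)}(\xi_S).$$
Here $H_m$ are the orthonormal Hermite polynomials, $L$ is a large constant, and $\chi$ is a smooth compactly supported cutoff equal to $1$ near $0$.

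Define centered Gaussian pairs $(Z^t,W^t)$, $t\ge1$, by
$$\operatorname{Cov}Z^{t+1}=\operatorname{Cov}W^{t+1}=\mathbb E\,\varphi_t(Z^t)\varphi_t(Z^t)^\top,\qquad \mathbb E\,Z^{t+1}(W^{t+1})^\top=\rho\,\mathbb E\,\varphi_t(Z^t)\varphi_t(W^t)^\top .$$
With $\mathsf b_t=\mathbb E\nabla\varphi_t(Z^t)$, and omitting the last term when $t=0$, compute
$$f_i^{t+1}=d^{-1/2}\sum_u(A'_{iu}-q)\varphi_t(f^t_u)-\mathsf b_t\,\varphi_{t-1}(f_i^{t-1}).\tag{2.1}$$
Compute $g^t$ from $B'$ in the same way.

The label $x_i$ consists of the $k$ coordinates of $f_i^N$ indexed by $N$-vertex trees, rounded to $k^{-3}\mathbb Z$. If one of them exceeds $k$ in absolute value, set $x_i=\bot$. Define $y_j$ from $g_j^N$ likewise. Put $R_{ij}=1$ if $x_i,y_j\ne\bot$ and $\langle x_i,y_j\rangle\ge k\rho^N/2$. Prune to strength $z^{12}$.

**Proposition 2.2.** For every integer $z\ge z_0(\rho)$ there are $L,c_z,d_z>0$ such that, if $\epsilon,\kappa\le c_z$ and $d\ge d_z$, whp this produces a valid hint of level $z$.

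### 2.4 Iteration

Take a hint of level $z$. Let $\mu,\nu$ be the empirical laws of $x,y$, and write $\|v\|_\mu^2=\sum_a\mu(a)v_a^2$. Form the vectors in $\mathbb R^K$
$$\xi'_i(a)=d^{-1/2}\sum_{u\ne i,\ x_u=a}(A'_{iu}-q),\qquad \zeta'_j(a)=d^{-1/2}\sum_{u\ne j,\ y_u=a}(B'_{ju}-q).\tag{2.2}$$
Round them to the grid of mesh $\rho/(100K)$, obtaining $\widehat\xi_i$ and $\widehat\zeta_j$. A vector $\xi$ on the $A$-side is *tame* if
$$\|\xi\|_\infty\le2z^3,\qquad\|r^\top\xi\|_\infty\le1,\qquad\|r^\top\xi\|_\nu\le2z^{-3}.$$
Tameness of $\zeta$ on the $B$-side is defined with $r\zeta$ and $\mu$.

The new labels are the tame grid points, with one extra label for all other vectors. Put $R^+_{ij}=1$ if $\widehat\xi_i,\widehat\zeta_j$ are tame and $\widehat\xi_i^\top r\,\widehat\zeta_j\ge\rho/4$. Prune to strength $e^{z^3}$. The number of new labels is at most $(CKz^3)^K\le\exp(e^{2z})$.

Let $z_*=\lceil(7\log d)^{1/3}\rceil$, so that $d^7\le e^{z_*^3}\le d^8$.

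**Proposition 2.3.** Whp the following holds for all corruptions with $\epsilon,\kappa\le c$, all integers $z\in[z_0,z_*]$ and *all* valid hints of level $z$: the new hint is valid.

### 2.5 Path signatures

Suppose we have a hint $R$ of strength $d^7$ with $K=\lceil\exp(d^{0.01})\rceil$ labels. If $d\ge\log^2n$, set $\widetilde R=R$.

Otherwise let $t=\lfloor\log n/(10\log K)\rfloor$. Keep each edge of $\widehat A$ and of $\widehat B$ independently with probability $d^{-1/4}$, obtaining $A_*$ and $B_*$. For a word $p\in[K]^t$, define:

- $U_p$, the set of starting points of walks $i_1,\dots,i_t$ in $A_*$ with $x_{i_s}=p_s$ for all $s$;
- $V_p$, the set of starting points of walks $j_1,\dots,j_t$ in $B_*$ with $r(p_s,y_{j_s})=1$ for all $s$.

Call $p$ *heavy* if $|V_p|>nd^{-3t}$, and *light* otherwise. Let $\widetilde R$ be the indicator of $\bigcup_{p\text{ light}}U_p\times V_p$. Each vertex lies in at most $(2d)^t$ sets $U_p$, so the row sums of $\widetilde R$ are at most $nd^{-t}$.

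**Proposition 2.4.** Let $\epsilon,\kappa\le c$, and let $R$ be computed from $(A',B')$. Whp, if $R$ is valid then $\operatorname{tr}\widetilde R\ge\rho n/120$.

### 2.6 Finishing

For graphs $G,G'$ and a $0/1$ matrix $R$, let $S_R^{G,G'}(i,j)$ be the largest size of a matching between $N_G(i)$ and $N_{G'}(j)$ that uses only pairs $(u,v)$ with $R_{uv}=1$. The output is
$$\widehat\pi\in\arg\max_\pi\sum_iS_{\widetilde R}^{\widehat A,\widehat B}(i,\pi(i)).\tag{2.3}$$

### 2.7 Formal description of the algorithm and running time analysis

1. Compute $\widehat A,\widehat B$.
2. Starting from $z_*$, apply $z\mapsto\lfloor\frac12\log z\rfloor$ until the value lies in $[z_0,e^{2z_0})$. List the values in increasing order as $z_1<\dots<z_J=z_*$.
3. Run the initialization at level $z_1$.
4. Run the iteration at levels $z_1,\dots,z_J$ in turn.
5. Compute $\widetilde R$ and output (2.3).

The rounds in Step 4 fit together because $e^{2z_j}\le z_{j+1}$ and $e^{z_j^3}\ge z_{j+1}^{12}$. The last output has strength $d^7$ and at most $\exp(d^{0.01})$ labels.

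There are at most $n^{0.1}$ words in Step 5, and each score in (2.3) takes time $d^{O(1)}$. The running time is therefore dominated by the $O(n^3)$ cost of the linear assignment.

## 3 Analysis of the algorithm

### 3.1 Heuristics and tools

Neighbor counts fluctuate on the scale $\sqrt d$, so $c\sqrt d$ edits at a vertex perturb its normalized features only slightly. This continuity handles a bounded number of rounds. It cannot handle more, since the error grows in each round.

After the initialization we therefore stop comparing the corrupted run with a clean one. A hint of level $z$ takes $O(z)$ bits per vertex, while the iteration fails at a vertex with probability $e^{-z^5}$. A union bound then covers every hint to which the adversary could steer the algorithm.

We use the next lemma, proved in Appendix A, and two published inequalities.

**Lemma 3.1.** Let $(G,\lambda)$ be $(A,d)$, $(B,d)$ or $(A\cap B,\rho d)$. Whp, for all $f\in\mathbb R^n$,
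$$\|(G-\tfrac\lambda n\mathbb J)f\|_1\le C\sqrt{dn}\,\|f\|_2+Cn\|f\|_\infty.\tag{3.1}$$
In particular, for all $X\subset[n]$,
$$\sum_i\big||N_G(i)\cap X|-\lambda|X|/n\big|\le Cn\sqrt d.\tag{3.2}$$
Moreover, if $\kappa\le1$, then $|\widehat A\triangle A|+|\widehat B\triangle B|\le C(\epsilon+d^{-1/2})dn$.

*Finner's inequality* [Fin92]. Suppose events $E_i$ are functions of independent variables, and each variable is used by at most two events. Then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/2}$.

*Decoupling* [dlPMS95]. Let $X_u$ be independent, let $(X'_u)$ be an independent copy, and let $F_{uv}$ be real functions. For an absolute constant $C$,
$$\mathbb P\Big(\Big|\sum_{u\ne v}F_{uv}(X_u,X_v)\Big|\ge s\Big)\le C\,\mathbb P\Big(C\Big|\sum_{u\ne v}F_{uv}(X_u,X'_v)\Big|\ge s\Big).$$

### 3.2 Proof of Theorem 1.3

**Lemma 3.2.** Let $\mathfrak R$ be a deterministic family of $0/1$ matrices with row sums at most $n/M$, where $M\ge d^3$. Whp, for all $R\in\mathfrak R$ and all permutations $\pi$,
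$$\sum_{i:\pi(i)\ne i}S_R^{A,B}(i,\pi(i))\le C\Big(n+\frac{n\log n+\log|\mathfrak R|}{\log M}\Big).$$

*Proof.* Let $h=\lceil3n+2\log(n!\,|\mathfrak R|)/\log(M/d^2)\rceil$, and suppose the sum exceeds $n+7h$. The matchings supply that many triples $(i,u,v)$ with $\{i,u\}\in A$, $\{\pi(i),v\}\in B$ and $R_{uv}=1$.

Discard the at most $n$ triples whose two pairs coincide. Each pair of vertices occurs in at most four triples, so each triple shares a pair with at most six others. We can therefore choose $h$ triples whose $2h$ pairs are distinct.

Given $R$, there are at most $n^3/M$ possible triples. The expected number of such configurations is thus at most
$$n!\,|\mathfrak R|\Big(\frac{en^3}{Mh}\Big)^hq^{2h}\le n!\,|\mathfrak R|\,(d^2/M)^h=o(1).\qquad\square$$

*Proof of Theorem 1.3.* The level $z_1$ takes one of finitely many values, so $c$ and $d_0$ can be chosen to work in Proposition 2.2 for all of them. By Propositions 2.2–2.4, whp the set $X=\{u:\widetilde R_{uu}=1\}$ has size at least $\rho n/120$.

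Next we place $\widetilde R$ in a small deterministic family.

- If $d\ge\log^2n$, then $\widetilde R$ is determined by the last labels and the previous table $r$. So we may take $\log|\mathfrak R|\le3nd^{0.01}$ and $M=d^7$.
- Otherwise $\widetilde R$ is determined by the last hint and by $A_*,B_*$, which whp have at most $2nd^{3/4}$ edges each. So we may take $\log|\mathfrak R|\le9nd^{3/4}\log n$ and $M=d^t$, for which $\log M\ge\log n/(Cd^{0.01})$.

In both cases the bound in Lemma 3.2 is $O(nd^{4/5})$.

Let $\Phi=\{i:\widehat\pi(i)\ne i\}$. Changing one edge changes a sum of scores along a permutation by at most $2$. The optimality of $\widehat\pi$ and Lemma 3.1 therefore give
$$\sum_{i\in\Phi}S^{A,B}_{\widetilde R}(i,i)\le\sum_{i\in\Phi}S^{A,B}_{\widetilde R}(i,\widehat\pi(i))+C(\epsilon+d^{-1/2})dn\le C(\epsilon+d^{-1/5})dn .$$
Also $S^{A,B}_{\widetilde R}(i,i)\ge|N_{A\cap B}(i)\cap X|$. By (3.2), the left side is at least $\rho^2d|\Phi|/120-Cn\sqrt d$. This bounds $|\Phi|$ as claimed. $\square$

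**Remark 3.3 (Exhaustive search).** Apply Lemma 3.2 to the family of permutation matrices. For every $\pi$, only $O(n)$ of the edges that $A$ and $B$ share under $\pi$ meet the set $\Phi$ of mismatched vertices. By (3.2), the overlap of $\pi$ is then at most $|A\cap B|-\rho d|\Phi|/2+Cn\sqrt d$. Hence, after $\delta dn$ edits, any permutation of maximum observed overlap has $O(\delta+d^{-1/2})n$ errors.

### 3.3 Proof of Proposition 2.2

The following lemma is proved in Appendix A.

**Lemma 3.4.** Fix $N,L$ and $\eta>0$. If $\epsilon,\kappa$ are small enough and $d$ is large enough, then whp the empirical law of $(f_i^N,g_i^N)$ is within Lévy–Prokhorov distance $\eta$ of the law of $(Z^N,W^N)$.

For standard normals $Z,W$ of correlation $\gamma$, we have $\mathbb E H_m(Z)H_{m'}(W)=\gamma^m\mathbf 1_{m=m'}$. Without the cutoff, induction on $t$ therefore shows that the pairs $(Z_T^t,W_T^t)$ are independent standard normal pairs of correlation $\rho^{|T|}$, where $|T|$ counts vertices. With the cutoff, the covariances converge to these values as $L\to\infty$, by dominated convergence.

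So the empirical law of the retained coordinates can be made arbitrarily close to the law of $(Z,W)\in\mathbb R^k\times\mathbb R^k$ with independent coordinate pairs of correlation $\rho^N$. The boundaries of the rounding cells are null for this law. Hence the frequencies of all pairs of labels are also arbitrarily close to their Gaussian values.

Put $s=k\rho^{2N}$. Since $\rho^2>\alpha$, we have $s\ge z^{\Omega(1)}$. Rounding changes an inner product by at most $1$.

The variable $\langle Z,W\rangle$ has mean $k\rho^N$ and variance at most $2k$. By Chebyshev's inequality, $\operatorname{tr}R\ge0.9n$ before pruning, provided $z_0$ is large.

For independent standard Gaussian vectors $Z,W'$, we have $\mathbb Ee^{\theta\langle Z,W'\rangle}\le e^{k\theta^2}$ when $|\theta|\le1/2$. This gives $\mathbb P(\langle Z,W'\rangle\ge k\rho^N/3)\le e^{-s/36}$. So $R$ has at most $2e^{-s/36}n^2\le n^2/(10z^{12})$ ones, and pruning removes at most $n/10$ rows and $n/10$ columns.

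Finally, the number of labels is at most $(2k^4+1)^k+1\le e^z$. $\square$

### 3.4 Proof of Proposition 2.3

**One fixed hint.** Fix a valid hint of level $z$ that does not depend on the graphs. Let $\xi_i,\zeta_i$ be the vectors (2.2) computed from $A,B$. For $\|v\|_\infty\le1$, Bernstein's inequality gives
$$\mathbb P(|\langle\xi_i,v\rangle|\ge s)\le2\exp\Big(-\frac{s^2}{2\|v\|_\mu^2+sd^{-1/2}}\Big),\tag{3.3}$$
and likewise for $\zeta_i$. Recall that $d\ge e^{z^3/8}$.

Call $i$ *typical* if
$$\|\xi_i\|_\infty,\|\zeta_i\|_\infty\le z^3,\qquad\|r^\top\xi_i\|_\infty,\|r\zeta_i\|_\infty\le z^{-3},\qquad\xi_i^\top r\zeta_i\ge\rho/3 .$$
Each column of $r$ has $\mu$-norm at most $z^{-6}$, and each row has $\nu$-norm at most $z^{-6}$. By (3.3) and a union bound over the $K$ coordinates, the first two conditions fail with probability $e^{-\Omega(z^6)}$.

For the third condition, write
$$\xi_i^\top r\zeta_i=\frac1d\sum_{u,v\ne i}R_{uv}(A_{iu}-q)(B_{iv}-q).$$
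The terms with $u=v$ have total mean at least $\rho/2-o(1)$. By Bernstein's inequality their sum is at least $0.4\rho$, except with probability $e^{-\Omega(d)}$.

Apply decoupling to the terms with $u\ne v$. The decoupled sum equals $\xi_i^\top r\widetilde\zeta_i$ minus its diagonal terms, where $\widetilde\zeta_i$ is an independent copy of $\zeta_i$. These diagonal terms are centered, and their sum exceeds a given constant in absolute value with probability $e^{-\Omega(d)}$. For $\xi_i^\top r\widetilde\zeta_i$, condition on a value of $\widetilde\zeta_i$ with $\|r\widetilde\zeta_i\|_\infty\le z^{-3}$ and use (3.3). Altogether, $i$ is atypical with probability $e^{-\Omega(z^6)}$.

Say that a tame $\zeta$ *hits* $i$ if $\xi_i^\top r\zeta\ge\rho/5$. Similarly, a tame $\xi$ hits $i$ if $\xi^\top r\zeta_i\ge\rho/5$. By (3.3), a fixed tame vector hits $i$ with probability $e^{-\Omega(z^6)}$.

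**All hints.** Let $m=\lceil e^{2z^3}\rceil=n^{o(1)}$, and fix a set $\mathcal Z$ of at most $m$ tame grid points from either side. Let $E_i$ be the event that $i$ is atypical or is hit by a member of $\mathcal Z$. Then $\mathbb P(E_i)\le e^{-z^5}$, and $E_i$ depends only on pairs containing $i$.

By Finner's inequality, the probability that at least $n/10$ of the $E_i$ occur is at most $2^ne^{-z^5n/20}$. There are at most $K^{2n}2^{K^2}\le e^{3zn}$ hints and $\exp(n^{o(1)})$ sets $\mathcal Z$. So whp, for all $z$, all valid hints and all $\mathcal Z$, fewer than $n/10$ of the $E_i$ occur.

**The corruption.** Now take any valid hint and any corruption. Build $\mathcal Z$ greedily, adding a tame grid point whenever it hits more than $n/m$ vertices not yet hit. This stops within $m$ steps.

Call $i$ *good* if $E_i$ does not occur, $i$ lies outside both corrupted minors, and $i$ meets at most $\rho\sqrt d/100$ edits in each graph. For small $c$, at least $0.8n$ vertices are good. Every tame grid point hits at most $n/m$ good vertices.

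For good $i$ we have $\|\widehat\xi_i-\xi_i\|_1,\|\widehat\zeta_i-\zeta_i\|_1\le\beta:=\rho/50$. Hence $\|r^\top\widehat\xi_i\|_\infty\le z^{-3}+\beta$ and $\|r^\top\widehat\xi_i\|_\nu\le z^{-3}+\beta z^{-6}$, and the same holds on the $B$-side. So both vectors are tame, and
$$\widehat\xi_i^\top r\,\widehat\zeta_i\ge\rho/3-2\beta z^{-3}-\beta^2\ge\rho/4 .$$
Thus $R^+_{ii}=1$ before pruning.

If $i$ is good and $R^+_{ij}=1$, then $\xi_i^\top r\,\widehat\zeta_j\ge\rho/4-\beta$, so $\widehat\zeta_j$ hits $i$. This holds however badly $j$ is corrupted. The good rows therefore contain at most $n^2/m$ ones, so at most $ne^{-z^3}$ of them are pruned. The same holds for columns, and the new hint is valid. $\square$

### 3.5 Proof of Proposition 2.4

We may assume $d<\log^2n$. Then $K^t\le n^{0.1}$, $K\ge d+1$ and $t/\log K\to\infty$.

The key lemma says that the labels along a walk cannot predict the label of a neighbor of its starting point. This holds for every labeling, and the bound does not deteriorate with the length of the walk.

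**Lemma 3.5.** Whp the following holds for all choices of

- $1\le s<t$ and $x:[n]\to[K]$;
- $F:[K]^s\to2^{[K]}$ with $|x^{-1}(F(p))|\le n/d$ for every $p$;
- $Y\subset[n]$ and $\phi:Y\to Y$ such that the pairs $\{u,\phi(u)\}$ are distinct edges of $A$.

At most $12n\log K$ ordered pairs $(v,u)$ satisfy $u\in Y$, $\{v,u\}\in A$ and $x_v\in F(x_u,x_{\phi(u)},\dots,x_{\phi^{s-1}(u)})$.

*Proof.* Fix $s,x,F,\phi$. The pairs $\{u,\phi(u)\}$ are all edges with probability $q^{|Y|}$. The sum of this quantity over $(Y,\phi)$ is at most $(1+d)^n$.

At most $n^2/d$ other pairs satisfy the label condition. The number of edges among them is binomial with mean at most $n$, independently of the pairs of $\phi$. It exceeds $h=5n\log K$ with probability at most $2^{-h}$. The union bound is $t\,K^n2^{K^t}(1+d)^n2^{-h}=o(1)$. Finally, $2(h+n)\le12n\log K$. $\square$

**Heavy words are predictable.** Let $\mu$ be the empirical law of $x$. For a word $p$ of length $s\le t$, let $w(p)$ be the probability that prefixing $p$ with $t-s$ independent $\mu$-letters gives a heavy word.

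The hint has strength $d^7$, so each $j$ satisfies $\mu^{\otimes t}\{p:j\in V_p\}\le(2d)^td^{-7t}$. Summing over $j$ and using Markov's inequality gives $w(\emptyset)\le d^{-2t}$.

Call a letter $a$ *predicted by $p$* if $w(ap)>d\,w(p)$. Since $w(p)=\sum_a\mu(a)w(ap)$, the letters predicted by $p$ have $\mu$-mass at most $1/d$.

Let $X$ be the set of $i$ with $R_{ii}=1$ and $\mu(x_i)\ge1/(100K)$, so $|X|\ge0.49n$. For a label $a$ of a vertex in $X$, we always have $w(ap)\le100K\,w(p)$. Suppose a heavy word consists of such labels, and $P$ of its letters are predicted by the suffix that follows them. Then $1\le d^{-2t}d^t(100K)^P$, and hence
$$P\ge t/\log K.\tag{3.4}$$

**A stationary walk on common edges.** By Lemma 3.1, the graph $A\cap\widehat A\cap\widehat B$ has at least $\rho dn/10$ edges inside $X$. Its degrees are at most $2d$. Each of these edges lies in $A_*\cap B_*$ independently with probability $d^{-1/2}$.

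In the surviving graph, $\sum_i(\deg i-2\sqrt d)_+$ has mean $O(nd^{1/4})$, and variance $O(nd)$ by the Efron–Stein inequality. So whp we can delete $O(nd^{1/4})$ edges and make all degrees at most $3\sqrt d$.

Extract edge-disjoint cycles until a forest remains. Discard the forest and orient each cycle. The resulting digraph $H$ has equal in- and out-degrees and at least $\rho n\sqrt d/20$ arcs.

Let $u_1,\dots,u_t$ be the random walk on $H$, with $u_1$ chosen proportionally to out-degree. Every $(u_s,u_{s+1})$ is then a uniform arc, and every vertex has stationary mass at most $60/(\rho n)$.

**The walk is rarely predicted.** The expected number of vertices of $A$ within distance $t$ of a cycle of length at most $t$ is at most $(t+1)^2d^{2t}$. So whp there are at most $\sqrt n$ of them.

Let $\phi$ choose an independent uniform out-neighbor at each non-isolated vertex of $H$. Its pairs are distinct edges of $A$. From any start outside the exceptional $\sqrt n$ vertices, the first $t$ points of the $\phi$-orbit are distinct. They therefore have exactly the law of the random walk.

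Apply Lemma 3.5 to each realization of $\phi$, with $F(p)$ the set of letters predicted by $p$, and average over $\phi$. For each $s<t$ we get
$$\mathbb P\big(x_{u_s}\text{ is predicted by }x_{u_{s+1}}\cdots x_{u_t}\big)\le C\big(d^{-1/2}\log K+n^{-1/2}\big).$$
Thus $\mathbb EP\le1+Ct(d^{-1/2}\log K+n^{-1/2})\le t/(2\log K)$.

By (3.4), the word of the walk is light with probability at least $1/2$. So at least $\rho n/120$ vertices $i$ start a walk in $H$ whose word $p$ is light. Such a walk lies in $A_*\cap B_*$ and inside $X$. Hence $i\in U_p\cap V_p$, and $\widetilde R_{ii}=1$. $\square$

## 4 The lower bound

The adversary replaces $B$ by a noisy copy of a nearby regular graph. In a regular graph, subgraph counts with leaves carry no new information, and this removes the trees behind Otter's threshold.

Let $b=2\lfloor d/2\rfloor$ and give each vertex $b$ *ports*, forming the set $\Omega=[n]\times[b]$. A matching $F$ of ports defines a multigraph $G(F)$. Deleting loops and merging parallel edges gives a simple graph $\overline G(F)$. Let $\Gamma$ be the group of permutations of $\Omega$ that preserve its partition into vertices. We use three random objects:

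- a uniform perfect matching $\omega$ of $\Omega$;
- a uniform permutation $\tau$ of a random set $Z$, which contains each port independently with probability $p=1-\sqrt\rho$;
- a uniform element $g$ of $\Gamma$.

The next three lemmas are proved in Appendix B.

**Lemma 4.1.** These objects can be coupled with $(A,B,\pi_*)$ so that $(A,\omega)$, $\tau$ and $g$ are independent, $g$ induces $\pi_*$, and whp $|B\triangle\overline G(g\tau\omega)|\le\kappa_0n\sqrt d$.

The adversary samples from this coupling given $(A,B,\pi_*)$ and outputs $B'=\overline G(g\tau\omega)$.

We work in $L^2$ of the law of $\omega$. Let $\mathbf 1_F$ be the indicator of $F\subset\omega$, and let $V_k$ be the span of the $\mathbf 1_F$ with $|F|\le k$. The operator $Tf(\omega)=\mathbb E_\tau f(\tau\omega)$ is self-adjoint and commutes with all permutations of $\Omega$.

In particular, $T\mathbf 1_F$ is invariant under permutations that fix each port of $F$. So it depends only on the edges of $\omega$ among those ports. This shows that $T$ preserves $V_k$. Put $\theta=\rho^{0.9}$.

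**Lemma 4.2.** For $1\le k\le\sqrt n$, the norm of $T$ on $V_k\cap V_{k-1}^\perp$ is at most $\theta^k$.

Let $\ell=\log n/\log d$, so that $D=\rho^{-\ell}$, and let $D'=4\lceil D\rceil\le n^{0.01}$. Call a multigraph *sparse* if every subgraph with $m\le D'$ edges and $v$ vertices satisfies $m\ge0.9\ell(m-v)$. Let $\mathcal G$ be the event that $G(\omega)$ is sparse.

Let $a_k$ count the unlabeled rooted sparse multigraphs with at most $k$ edges in which every non-root vertex has degree at least $2$. They need not be connected. Put $a_{-1}=0$.

**Lemma 4.3.** We have $\mathbb P(\mathcal G)=1-o(1)$ and $\sum_{k=0}^{D'}(a_k-a_{k-1})\theta^{2k}=O(1)$.

*Proof of Theorem 1.4.* Let $\Gamma_u$ be the stabilizer of the vertex $u$. Let $\mathcal W$ consist of the $\Gamma_u$-invariant functions in the span of those $\mathbf 1_F$ for which $F$ touches at most $D'/2$ vertices. Then $\mathcal W\subset V_{\lfloor\sqrt n\rfloor}$, and the observation before Lemma 4.2 gives $T\mathcal W\subset\mathcal W$.

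Let $f_A(\omega)$ be the average of $f(A,\overline G(g\omega))$ over all $g\in\Gamma$ sending $u$ to $v$. Then $f_A\in\mathcal W$ and $\mathbb E\|f_A\|^2\le\mathbb E_{\mathbb Q}f^2$.

Let $S=\mathbf 1_{\mathcal G}T$, and let $(e_i)$ be an orthonormal basis of $\mathcal W$. By Cauchy–Schwarz, the left side of (1.1) satisfies
$$\Big|\mathbb E\sum_i\langle f_A,e_i\rangle\,(Se_i)(\omega)\Big|\le\sqrt{\mathbb E_{\mathbb Q}f^2}\;\|S|_{\mathcal W}\|_{\rm HS}.$$
We bound the Hilbert–Schmidt norm by counting dimensions.

Let $t_F$ be the $\Gamma_u$-average of $\mathbf 1_F$. It depends only on the isomorphism class of $G(F)$ rooted at $u$. Suppose $F=F'\cup\{aa'\}$, where $a'$ is the port of a non-root leaf. Since $a$ has exactly one partner,
$$\mathbf 1_{F'}=\sum_{a''}\mathbf 1_{F'\cup\{aa''\}},$$
where $a''\ne a$ ranges over ports unused by $F'$. Each term is either isomorphic to $F$ or touches fewer non-root vertices, and at least one term is of the first kind.

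By induction on edges and then vertices, the invariant part of $V_k$ is spanned by the $t_F$ with $|F|\le k$ and no non-root leaf. On $\mathcal G$, such a $t_F$ vanishes unless $G(F)$ is sparse. Therefore $S$ has rank at most $a_k$ on the invariant part of $V_k$.

On $\mathcal G$, any $F\subset\omega$ touching at most $D'/2$ vertices has fewer than $D'$ edges. So $S|_{\mathcal W}$ has rank at most $a_{D'}$.

For $k<D'$, let $\Pi_k$ be the orthogonal projection onto $V_k$. On $\mathcal W$, the operator $S\Pi_k$ has rank at most $a_k$. The operator $S(1-\Pi_k)$ has norm at most $\theta^{k+1}$ there, by Lemma 4.2. Hence the $(a_k+1)$-th singular value of $S|_{\mathcal W}$ is at most $\theta^{k+1}$, and all singular values are at most $1$. Lemma 4.3 now gives $\|S|_{\mathcal W}\|_{\rm HS}^2=O(1)$. $\square$

**Remark 4.4 (Recovery implies detection).** Fix $\delta>0$ and let $d$ be large. By (3.2), any permutation with $\delta n$ correct vertices aligns at least $\rho\delta^2dn/2-Cn\sqrt d\ge2n$ edges of $A$ and $B'$. Under $\mathbb Q$, whp no permutation does so, because $n!\binom{nb/2}{2n}q^{2n}=o(1)$. So recovering a $\delta$-fraction of the vertices whp against this adversary would solve the testing problem that Theorem 1.4 shows to be low-degree hard.

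## 5 Conclusions and open problems

For $\sqrt\alpha<\rho<1$, sparse graphs can be matched efficiently after a $c/\sqrt d$ fraction of their edges is edited. The problem becomes low-degree hard at a $C/\sqrt d$ fraction. Three questions remain.

*The critical constant.* Our $c(\rho)$ is very small and our $d_0(\rho)$ is very large. We do not know whether there is a sharp threshold $\kappa_*(\rho)$.

*Isomorphic graphs.* Theorem 1.3 covers $\rho=1$, but Theorem 1.4 does not.

*Stronger evidence of hardness.* It would be valuable to derive the barrier at $n\sqrt d$ by reduction from a standard average-case assumption.

## Appendix A. Supplementary proofs in Section 3

### A.1 Proof of Lemma 3.1

Let $G^\circ$ be $G$ with all edges at vertices of degree above $2\lambda$ deleted. By [LLV17, Theorem 1.1], whp $\|G^\circ-\frac\lambda n\mathbb J\|_{\rm op}\le C\sqrt\lambda$.

The number of deleted edges is at most $4\sum_i(\deg i-1.5\lambda)_+$. Each summand is at most $(\deg i-\lambda)^2/(2\lambda)$, so the sum has mean $O(n)$. Its variance is $O(nd)$ by Efron–Stein. Hence whp $O(n)$ edges are deleted, and (3.1) follows. Taking $f=\mathbf 1_X$ gives (3.2).

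Let $Y$ consist of the corrupted minor of $A$ and the vertices of $A'$-degree above $2d$. By (3.2) with $X=[n]$, we have $|Y|\le\epsilon n+Cn/\sqrt d$. Apart from $\kappa n\sqrt d$ pairs, $\widehat A\triangle A$ consists of edges of $A$ or $\widehat A$ that meet $Y$. There are at most $3d|Y|+Cn\sqrt d$ of these. The same argument applies to $B$. $\square$

### A.2 Proof of Lemma 3.4

Constants here may depend on $N$ and $L$. We write $o_d(1)$ for an error that can be made arbitrarily small by taking $d_0$, and then $n$, large.

*Clean messages.* On the graph $A$, define
$$h^{t+1}_{i\to j}=d^{-1/2}\Big(\sum_{u\in N_A(i)\setminus\{j\}}\varphi_t(h^t_{u\to i})-d\,m_t\Big),$$
and define $h_i^{t+1}$ by summing over all of $N_A(i)$. Here $m_t$ is the mean of $\varphi_t(h^t_{\rm root})$ on a Poisson$(d)$ Galton–Watson tree. Define $\widetilde h$ on $B$ in the same way.

Consider the tree in which each vertex has independent Poisson numbers of common, $A$-only and $B$-only children, with means $\rho d$, $(1-\rho)d$ and $(1-\rho)d$. At its root, $(h^{t+1},\widetilde h^{t+1})$ is a centered compound Poisson vector with jumps $O(d^{-1/2})$. Its covariance blocks are $\mathbb E\varphi_t(h^t)\varphi_t(h^t)^\top$ and $\rho\,\mathbb E\varphi_t(h^t)\varphi_t(\widetilde h^t)^\top$. By induction and the central limit theorem, it converges in law to $(Z^{t+1},W^{t+1})$ as $d\to\infty$.

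Since $d=n^{o(1)}$, breadth-first exploration couples the radius-$N$ neighborhoods in $A\cup B$ of two given vertices with two independent such trees, except with probability $n^{-1+o(1)}$. By Chebyshev's inequality, the empirical mean of a bounded function of these neighborhoods is whp within $n^{-1/4}$ of its mean on the tree. This proves the lemma with $(h^N,\widetilde h^N)$ in place of $(f^N,g^N)$.

*The messages nearly satisfy AMP.* For $u\in N_A(i)$ and $t\ge1$, we have $h_u^t-h^t_{u\to i}=d^{-1/2}\varphi_{t-1}(h_i^{t-1})+O(1/d)$. Taylor expansion gives
$$h_i^{t+1}=d^{-1/2}\Big(\sum_{u}A_{iu}\varphi_t(h_u^t)-dm_t\Big)-\Big(\frac1d\sum_uA_{iu}\nabla\varphi_t(h_u^t)\Big)\varphi_{t-1}(h_i^{t-1})+O\Big(\frac{\deg i}{d^{3/2}}\Big).$$
Replacing $m_t$ by the empirical mean of $\varphi_t(h^t_u)$ costs $O(\sqrt d\,n^{-1/4})$. By (3.1), the second bracket is within $O(d^{-1/2})$ of the empirical mean of $\nabla\varphi_t(h_u^t)$, on average over $i$. That mean is $\mathsf b_t+o_d(1)$. So $h$ satisfies (2.1) with $A$ in place of $A'$, up to an average error $o_d(1)$.

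*Stability.* Let $e_t=\frac1n\sum_i\min(\|f_i^t-h_i^t\|,1)$, with $e_0=e_{-1}=0$. The difference $\Delta=\varphi_t(f^t)-\varphi_t(h^t)$ has bounded entries and satisfies $\|\Delta\|_2^2\le Cne_t$. Write
$$(A'-q\mathbb J)\varphi_t(f^t)-(A-q\mathbb J)\varphi_t(h^t)=(A'-A)\varphi_t(f^t)+(A-q\mathbb J)\Delta .$$
Outside the corrupted minor, the first term has $\ell_1$-norm at most $C\kappa n\sqrt d$. Applying (3.1) to the second term gives
$$e_{t+1}\le\epsilon+C(\kappa+\sqrt{e_t}+e_{t-1})+o_d(1).$$
Since $N$ is fixed, $e_N$ can be made arbitrarily small. The same holds for $g$ and $\widetilde h$. $\square$

## Appendix B. Supplementary proofs in Section 4

### B.1 Proof of Lemma 4.1

All constants in this proof are absolute. We use two elementary couplings.

(i) Let $Y$ be a set of ports, with $y_i$ of them at vertex $i$. Draw a sequence of $|Y|$ independent uniform vertices, with counts $y'_i$. For each $i$, choose $\min(y_i,y_i')$ of its positions at random and fill them with random distinct ports of $Y$ at $i$. Fill the other positions with the remaining ports in random order. By symmetry this is a uniform ordering of $Y$. It disagrees with the vertex sequence in at most $\frac12\sum_i|y_i-y_i'|$ places.

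(ii) A sequence of $O(dn)$ independent uniform vertex pairs has $O(d^2)$ loops and repetitions in expectation. After deleting them, the graph is uniform given its size. So it can be coupled with $G(n,q')$, for any $q'$, in such a way that one graph contains the other.

Apply (i) to $\Omega$ and pair consecutive ports to form $\omega$. Then (ii) produces $A\sim G(n,q)$.

Next sample $Z$ independently. Each edge of $\omega$ avoids $Z$ independently with probability $\rho$. Keep each edge of $A$ with probability $\rho$, using the outcome for a corresponding edge of $\omega$ when there is one, and a fresh coin otherwise.

Let $Y$ be the set of ports outside $Z$ whose partners lie in $Z$. The rewired edges of $\tau\omega$ can be generated as follows. Take independent uniform orderings of $Y$ and $Z$. Pair $Y$ with the first $|Y|$ ports of $Z$, and pair the rest of $Z$ consecutively.

Conditionally on $(A,\omega,Z)$ and the coins, (i) and (ii) couple these edges with $G'\sim G(n,(1-\rho)q/(1-q))$. Let $B$ consist of the kept edges of $A$ together with $G'\setminus A$. Then $(A,B)$ has the required law, and $\tau$ is independent of $(A,\omega)$.

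In each use of (i), the counts have equal means and variance $O(d)$. Their total absolute deviation has mean $O(n\sqrt d)$, and variance $O(nd)$ by Efron–Stein. In each use of (ii), the two sizes differ by $O(n)$ whp. Also $\mathbb E|G'\cap A|=O(d^2)$. Hence $|B\triangle\overline G(\tau\omega)|=O(n\sqrt d)$ whp. Finally, relabel both graphs by an independent $g$. $\square$

### B.2 Proof of Lemma 4.2

Let $f\in V_k\cap V_{k-1}^\perp$ be an eigenfunction of $T$ with eigenvalue $\lambda$, and put $j=2k$. For a tuple $x\in\Omega^j$ of distinct ports, let
$$\psi(x)=\langle f,\mathbf 1_{\{x_1x_2,\dots,x_{j-1}x_j\}}\rangle,$$
and let $\psi=0$ on other tuples. Then $\psi\not\equiv0$ and $\lambda\psi(x)=\mathbb E\psi(\tau x)$. Since $f\perp V_{k-1}$, the sum of $\psi$ over any one coordinate is zero.

Choose $x$ maximizing $|\psi|$. Let $X$ be its set of ports and let $I=\{i:\tau x_i\in X\}$. Condition on $|Z|$, $I$ and $(\tau x_i)_{i\in I}$. The other $s=j-|I|$ images form a uniform tuple of distinct ports outside $X$.

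By the zero sums, summing $\psi$ over $(\Omega\setminus X)^s$ gives $(-1)^s$ times its sum over $X^s$. The conditional mean of $\psi(\tau x)$ is therefore at most $(j/(|\Omega|-2j))^s\|\psi\|_\infty$ in absolute value.

The event $|Z|<p|\Omega|/2$ has probability at most $e^{-p|\Omega|/8}$. Given $Z$, any $m$ specified ports of $Z$ all land in $X$ with probability at most $(j/|Z|)^m$. Hence
$$\mathbb P(I=I_0,\ |Z|\ge p|\Omega|/2)\le(1-p+2j/|\Omega|)^{|I_0|}.$$
Summing over $I_0$ gives, for large $n$,
$$|\lambda|\le\big(\sqrt\rho+O(n^{-1/2})\big)^{2k}+e^{-p|\Omega|/8}\le\theta^k.\qquad\square$$

### B.3 Proof of Lemma 4.3

For $m\le D'$, the expected number of sets of $m$ edges of $\omega$ spanning $v<m$ vertices is at most
$$\binom nv\frac{(vb)^{2m}}{2^mm!}\Big(\frac2{nb}\Big)^m\le(e^2b)^m(v/n)^{m-v}.$$
Put $x=m-v$. If $m<0.9\ell x$ and $d$ is large, this is at most $n^{0.95x}n^{-0.99x}$. Summing over $m\le D'$ and $x\ge1$ gives $\mathbb P(\mathcal G^c)=o(1)$.

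Let $w=\rho^{1.6}$. We first bound $\sum_Hw^{|E(H)|}$ over unrooted sparse $H$ with minimum degree at least $2$ and at most $D'$ edges.

A connected such $H$ is either a cycle or a subdivision of a multigraph of minimum degree at least $3$, called its kernel. Cycles contribute at most $w/(1-w)$. If a kernel has $x\ge1$ more edges than vertices, then it has at most $2x$ vertices and $3x$ edges. Choosing a spanning tree and a multiset of $x+1$ further edges shows that there are at most $(Cx)^x$ such kernels.

A sparse subdivision has at least $0.9\ell x$ edges. So the subdivisions of one kernel have total weight at most $w^{0.81\ell x}(1-w^{0.1})^{-3x}$. Since $D'w^{0.81\ell}=O(\rho^{0.29\ell})$, the connected graphs other than cycles contribute at most
$$\sum_{x\ge1}\big(CD'w^{0.81\ell}\big)^x=o(1).$$
The sum over all $H$ is therefore at most $\prod_{H\text{ connected}}(1-w^{|E(H)|})^{-1}=O(1)$.

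Every rooted graph counted by $a_{D'}$ arises from such an $H$, possibly empty. The root is either isolated or joined by a path of length at least $0$ to one of at most $|E(H)|$ vertices. Since $\theta^2=\rho^{1.8}<w$, the required sum is at most
$$\sum_H\Big(1+\frac{|E(H)|}{1-\theta^2}\Big)\theta^{2|E(H)|}\le C\sum_Hw^{|E(H)|}=O(1).\qquad\square$$
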